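\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\DeclareMathOperator{\dist}{dist}

\title{Alignment of gradient descent with the talweg,\\ without linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'egout, Bolte, Mariotti and Silva showed that almost every gradient trajectory of a generic coercive function reaches a local minimizer tangentially to the talweg, and they estimated the rate of alignment. Their proof relies on the linearization theorems of Hartman and Sternberg and on the stable manifold theorem. We replace all three by two short lemmas, which treat the flow and the gradient method together. One compares two orbits by the mean value inequality; the other sums a geometric series. The rate is obtained for $C^3$ functions, and the non-resonance assumptions reduce to a single condition. For the flow this condition is $\lambda_2\neq2\lambda_1$, and it cannot be dropped.
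\end{abstract}

\section{Introduction}

Once gradient descent is known to converge, one may ask from which direction it arrives. For the gradient flow of an analytic function, the existence of a limiting secant is Thom's gradient conjecture, proved in \cite{KMP}. For a generic function the direction can be identified. B\'egout, Bolte, Mariotti and Silva \cite[Theorems 3.3 and 4.6]{BBMS}\footnote{Statement numbers refer to the first version of \cite{BBMS}, dated April 2026. In its later revision these two theorems are numbered 3.4 and 4.7.} show that almost every trajectory, in continuous or discrete time, converges to a local minimizer while its secant and its velocity align with the talweg, the curve of least slope on the level sets. For smooth functions with non-resonant Hessian eigenvalues $\lambda_1<\dots<\lambda_d$, they show that the flow aligns at the rate $e^{-(\lambda_2-\lambda_1)t}+e^{-\lambda_1t}$.

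Their argument uses three substantial theorems. Hartman's $C^1$ linearization \cite{Hartman} gives the limiting direction, Sternberg's smooth linearization \cite{Sternberg} gives the rate, and the stable manifold theorem disposes of saddle points, as in \cite{LSJR}. Belabbas \cite{Belabbas} also uses Hartman's theorem, to study the flow near a maximum. Tangency to the leading eigendirection at a stable node is itself classical, and is usually presented through the strong stable manifold \cite[Chapter 2]{SSTC}. For the gradient method, Chen, Li, Peng and Zhao \cite{CLPZ} independently showed that convergent sequences align with a fixed direction for small steps and oscillate along a line for large ones.\footnote{We rely here on the abstract of \cite{CLPZ} and on its mention in the revision of \cite{BBMS}. Our comparison of proofs is with \cite{BBMS}.}

The purpose of this note is to prove the alignment theorem of \cite{BBMS} with no change of coordinates and no invariant manifold; see Theorem~\ref{th:main}. Let $a$ be the dominant eigenvalue of the time-one map at a critical point, with eigenvector $v_1$. If two orbits stay near that point and start on a line parallel to $v_1$, their distance at time $k$ is at least a constant times $(a-\eps)^k$. Hence, for $c<a$, they cannot both be within $\OO(c^k)$ of the critical point, and by Fubini's theorem such orbits are negligible. At a saddle or a maximum we have $a>1$, so this applies to all convergent orbits. At a minimizer it applies to those whose leading term $\alpha a^kv_1$ vanishes. Every other orbit aligns with $v_1$, at a rate given by the remainder.

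This argument needs fewer hypotheses than linearization. It also shows that the discrete rate, as stated in the first version of \cite{BBMS}, requires two corrections; see Remark~\ref{rem:comparison}. Section~\ref{sec:all} is a complement, not used in the proof of Theorem~\ref{th:main}. It recovers, again without linearization, the stratification of \cite{BBMS} that describes the exceptional trajectories.

The tools are elementary and not new. Coupling two orbits along the lowest eigenvector of the Hessian is the device used at saddle points by Jin et al.\ \cite{Jin17}, \cite[Lemma 22]{Jin19}, and the invariant cone behind it is familiar from Hadamard--Perron theory. Extracting a leading term by variation of constants is standard \cite[Chapter 13]{CL}. Limits of rescaled iterates go back to K\oe nigs \cite{Koenigs} and now serve to construct Koopman eigenfunctions \cite{MMM,KR}. Our contribution is to observe that a single coupling removes both kinds of exceptional orbits, after which the leading term gives the whole theorem. Routine verifications are collected in the Appendix.

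\section{Gradient dynamics and talweg}

\subsection{Preliminaries}

Throughout, $d\ge2$ and $f\colon\RR^d\to\RR$ is of class $C^3$. We write $\rho(x)=x/|x|$ for $x\ne0$, where $|\cdot|$ is the Euclidean norm. A \emph{null} set is a set of Lebesgue measure zero.

\begin{assumption}[Generic critical point]\label{ass:local}
The point $x^*$ is critical, and $A=\nabla^2f(x^*)$ has nonzero eigenvalues $\lambda_1<\dots<\lambda_d$.
\end{assumption}

We denote by $v_1,\dots,v_d$ corresponding orthonormal eigenvectors. Such a point is a local minimizer exactly when $\lambda_1>0$.

The symbol $\Phi_t$ stands for either of the following dynamics.
\begin{itemize}
\item \emph{The flow:} $t\in[0,\infty)$, $\Phi_0(x)=x$, and $\dot\Phi_t(x):=\partial_t\Phi_t(x)=-\nabla f(\Phi_t(x))$.
\item \emph{The method} with step $\gamma>0$: $t\in\NN$, $\Phi_0(x)=x$, and $\dot\Phi_t(x):=\Phi_{t+1}(x)-\Phi_t(x)=-\gamma\nabla f(\Phi_t(x))$.
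\end{itemize}
We call $\dot\Phi_t(x)$ the \emph{velocity} and $\Phi_t(x)-x^*$ the \emph{secant}. In both cases the map $F=\Phi_1$ is $C^2$ near $x^*$ and fixes $x^*$. Its derivative $M=DF(x^*)$ is $e^{-A}$ for the flow and $I-\gamma A$ for the method. Thus $Mv_j=\mu_jv_j$, with $\mu_j=e^{-\lambda_j}$ and $\mu_j=1-\gamma\lambda_j$ respectively. Set
\[
a=\mu_1,\qquad b=\max_{j\ge2}|\mu_j|.
\]
We have $a<1$ if $x^*$ is a local minimizer, and $a>1$ otherwise. The inequality $b<a$ always holds for the flow. For the method it is equivalent to $\gamma(\lambda_1+\lambda_d)<2$.

The global hypotheses are those of \cite{BBMS}.

\begin{assumption}[Global setting]\label{ass:global}
The function $f$ is coercive and all its critical points satisfy Assumption~\ref{ass:local}. For the method, $\nabla f$ is moreover $L$-Lipschitz and $\gamma<1/L$.
\end{assumption}

The following standard facts are checked in the Appendix.

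\begin{lemma}[Basic properties]\label{lem:basic}
Under Assumption~\ref{ass:global}, the critical points are at most countable and $b<a$ at each of them. Every orbit $(F^k(x))_{k\in\NN}$ converges to a critical point, and the preimage under $F$ of a null set is null.
\end{lemma}

\subsection{The talweg}

The \emph{talweg} around a local minimizer $x^*$ consists of the points $x$ near $x^*$ that locally minimize $|\nabla f|$ on the level set $[f=f(x)]$. It enters the alignment theorem only through its tangent line. That line is identified in \cite[Theorem 2.6]{BBMS}, whose revision credits earlier work of D'Acunto and Kurdyka. The Appendix contains a condensed form of the argument.

\begin{proposition}[Tangent to the talweg]\label{prop:talweg}
Near a local minimizer $x^*$ satisfying Assumption~\ref{ass:local}, the talweg is a $C^1$ curve through $x^*$ with tangent line $\RR v_1$ at $x^*$.
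\end{proposition}

\section{Directional convergence: generic initial conditions}

\subsection{Two lemmas}

\begin{lemma}[Fast orbits are negligible]\label{lem:null}
Under Assumption~\ref{ass:global}, let $x^*$ be a critical point and let $0<c<a$. Then
\[
N(x^*,c)=\bigl\{x\in\RR^d:\ F^k(x)\to x^*\ \text{ and }\ |F^k(x)-x^*|=\OO(c^k)\bigr\}
\]
is null.
\end{lemma}

\begin{proof}
Choose $\eps>0$ with $a-\eps>\max\{c,b+\eps\}$, and an open ball $B$ centered at $x^*$ on which $\|DF-M\|\le\eps/2$. Let $E$ be the Borel set of points of $N(x^*,c)$ whose entire orbit lies in $B$. Since $N(x^*,c)\subset\bigcup_nF^{-n}(E)$, it suffices by Lemma~\ref{lem:basic} to show that $E$ is null. By Fubini's theorem, this holds if every line parallel to $v_1$ meets $E$ at most once.

Let $x,y\in E$ with $x-y\in\RR v_1$, and put
\[
u_k=F^k(x)-F^k(y),\qquad p_k=|\langle u_k,v_1\rangle|,\qquad q_k=\dist(u_k,\RR v_1).
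\]
If $q_k\le p_k$, the mean value inequality gives $|u_{k+1}-Mu_k|\le\frac\eps2|u_k|\le\eps p_k$, and therefore
\[
q_{k+1}\le(b+\eps)p_k\le(a-\eps)p_k\le p_{k+1}.
\]
As $q_0=0$, these inequalities hold for all $k$ by induction. Hence $(a-\eps)^k|x-y|\le p_k=\OO(c^k)$, which forces $x=y$.
\end{proof}

\begin{lemma}[Leading term]\label{lem:leading}
Let $x^*$ be a local minimizer satisfying Assumption~\ref{ass:local}, with $b<a$. If $F^k(x)\to x^*$, there is $\alpha\in\RR$ such that, as $t\to\infty$,
\begin{equation}\label{eq:leading}
\Phi_t(x)-x^*=\alpha a^tv_1+\OO(r(t)),\qquad
r(t)=\begin{cases}b^t+a^{2t}&\text{if }b\ne a^2,\\ t\,a^{2t}&\text{if }b=a^2.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Take $x^*=0$ and $x_k=F^k(x)$. By Taylor's formula, $x_{k+1}=Mx_k+e_k$ with $|e_k|\le C|x_k|^2$, so that
\[
|x_{k+1}|\le(a+C|x_k|)\,|x_k|.
\]
Since $x_k\to0$ and $a<1$, this gives first $\sum_k|x_k|<\infty$, and then $|x_k|\le a^k|x_0|\prod_{n\geq0}(1+C|x_n|/a)=\OO(a^k)$. Thus $e_k=\OO(a^{2k})$. Now write
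\begin{equation}\label{eq:duhamel}
x_k=M^kx_0+\sum_{n<k}M^{k-1-n}e_n .
\end{equation}
Along $v_1$ this reads
\[
a^{-k}\langle x_k,v_1\rangle=\langle x_0,v_1\rangle+\sum_{n<k}a^{-1-n}\langle e_n,v_1\rangle=\alpha+\OO(a^k)
\]
for some $\alpha$, because the terms of the series are $\OO(a^n)$. On $v_1^\perp$, where $M$ has norm $b$, it gives
\[
\dist(x_k,\RR v_1)=\OO\Bigl(b^k+\sum_{n<k}b^{k-1-n}a^{2n}\Bigr)=\OO(r(k)).
\]
This proves \eqref{eq:leading} at integer times. For the flow, the other times follow from
\begin{equation}\label{eq:interpolation}
\Phi_{k+\tau}(x)=e^{-\tau A}x_k+\OO(|x_k|^2)\quad\text{uniformly in }\tau\in[0,1],
\end{equation}
since $e^{-\tau A}v_1=a^\tau v_1$.
\end{proof}

\subsection{Alignment for the flow and for the method}

We call a trajectory \emph{slow} if it converges to a local minimizer $x^*$ and $|\Phi_t(x)-x^*|$ is not $\oo(a^t)$.

\begin{theorem}\label{th:main}
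The following hold for both the flow and the method.

{\rm(i) (Generic alignment)} Under Assumption~\ref{ass:global}, for almost every $x\in\RR^d$ the trajectory converges to a local minimizer and is slow, and its secant and velocity align with the tangent to the talweg.

{\rm(ii) (Alignment rate)} Let $x^*$ be a local minimizer satisfying Assumption~\ref{ass:local}, with $b<a$. For every slow trajectory converging to $x^*$, there is a sign $\sigma\in\{-1,1\}$ such that
\begin{equation}\label{eq:rate}
\bigl|\rho(\Phi_t(x)-x^*)-\sigma v_1\bigr|+\bigl|\rho(\dot\Phi_t(x))+\sigma v_1\bigr|
=\begin{cases}\OO\bigl((b/a)^t+a^t\bigr)&\text{if }b\ne a^2,\\ \OO(t\,a^t)&\text{if }b=a^2.\end{cases}
\end{equation}
In particular, for the flow with $\lambda_2\ne2\lambda_1$, both directions are at distance
\[
\OO\bigl(e^{-(\lambda_2-\lambda_1)t}\bigr)+\OO\bigl(e^{-\lambda_1t}\bigr)
\]
from the tangent line $\RR v_1$ to the talweg.
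\end{theorem}

\begin{proof}
We begin with (ii). Since $r(t)=\oo(a^t)$, a trajectory is slow exactly when $\alpha\ne0$ in \eqref{eq:leading}. From \eqref{eq:leading} and $\nabla f(y)=A(y-x^*)+\OO(|y-x^*|^2)$ we get
\[
a^{-t}(\Phi_t(x)-x^*)=\alpha v_1+\OO(a^{-t}r(t)),\qquad
a^{-t}\nabla f(\Phi_t(x))=\lambda_1\alpha v_1+\OO(a^{-t}r(t)).
\]
The map $\rho$ is invariant under positive scaling and locally Lipschitz away from $0$, and the velocity is a negative multiple of the gradient. This gives \eqref{eq:rate} with $\sigma=\operatorname{sign}\alpha$.

For (i), attach a number $c<a$ to each critical point $x^*$: take $c\in(\max\{b,a^2\},a)$ at a local minimizer, and $c=1$ otherwise. By Lemmas~\ref{lem:basic} and~\ref{lem:null}, the union of the sets $N(x^*,c)$ is null. Let $x$ lie outside this union, and let $x^*$ be the limit of its orbit. Then $|F^k(x)-x^*|$ is not $\OO(c^k)$. Being bounded, this sequence excludes $c=1$, so $x^*$ is a local minimizer. As $r(k)=\OO(c^k)$, it also excludes $\alpha=0$ in \eqref{eq:leading}. The trajectory is therefore slow, and we conclude by (ii) and Proposition~\ref{prop:talweg}.
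\end{proof}

\begin{remark}[Comparison with \cite{BBMS} and sharpness]\label{rem:comparison}
(a) (Trajectories covered) In \cite{BBMS}, rates are stated for trajectories passing through a point $y$ with $\langle H(y),v_1\rangle\ne0$. There $H$ is a local $C^1$ diffeomorphism with $H(x^*)=0$, $DH(x^*)=I$ and $H\circ F=MH$. These trajectories are slow, since
\[
|F^k(y)-x^*|\sim|M^kH(y)|\ge a^k|\langle H(y),v_1\rangle|.
\]

(b) (The flow) The rate in \cite{BBMS} assumes that $f$ is $C^\infty$, or $C^k$ with $k$ large, and that $\lambda_i\ne\sum_jm_j\lambda_j$ for all $i$ and all $m\in\NN^d$ with $\sum_jm_j\ge2$ (we quote the condition from the revised version). Theorem~\ref{th:main} retains only $f\in C^3$ and $\lambda_2\ne2\lambda_1$. When $\lambda_2=2\lambda_1$, the factor $t$ in \eqref{eq:rate} can occur.

(c) (The method) The first version of \cite[Theorem 4.6(ii)]{BBMS} asserts the rate $\OO(|\mu_2/a|^k+a^k)$ for $\gamma<2/(\lambda_1+\lambda_2)$, with $f$ smooth and the same conditions on the $\lambda_j$. This can fail in two situations:
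\[
|\mu_d|>\max\{|\mu_2|,a^2\},\qquad\text{or}\qquad\mu_2=a^2.
\]
In all others we have $b\le\max\{|\mu_2|,a^2\}<a$, and the asserted rate holds. If $b\ne a^2$ it is contained in \eqref{eq:rate}. If $b=a^2\ne\mu_2$, an alternation of signs removes the factor $t$ as soon as $f\in C^4$.

The examples and this last point are worked out in the Appendix.
\end{remark}

\section{Directional convergence: all initial conditions}\label{sec:all}

The trajectories that are not slow align with the other eigenvectors, as shown in \cite[Theorems 3.2 and 4.4]{BBMS}. The first item of those theorems is Hartman's conjugacy, which we neither use nor reprove. To obtain the strata and their limiting directions, we regard the coefficient $\alpha$ of Lemma~\ref{lem:leading} as a function of $x$, pass to its zero set, and repeat.

\begin{theorem}[Stratification by limiting direction]\label{th:strata}
Let $x^*$ be a local minimizer satisfying Assumption~\ref{ass:local}. For the flow let $m=d$; for the method let $m\in\{1,\dots,d\}$ satisfy $\gamma(\lambda_m+\lambda_d)<2$. There are an open ball $B$ centered at $x^*$ and $C^1$ submanifolds $B=W_1\supset\dots\supset W_{m+1}\ni x^*$, closed in $B$, with the following properties.

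{\rm(i)} The tangent space to $W_j$ at $x^*$ is $V_j=\operatorname{span}\{v_j,\dots,v_d\}$, and $W_{d+1}=\{x^*\}$ if $m=d$.

{\rm(ii)} For $j\le m$, one has $|\Phi_t(x)-x^*|\le C\mu_j^t|x-x^*|$ on $W_j$. The stratum $W_j\setminus W_{j+1}$ is forward invariant, and for $x$ in this stratum
\[
\lim_{t\to\infty}\rho(\Phi_t(x)-x^*)=-\lim_{t\to\infty}\rho(\dot\Phi_t(x))\in\{-v_j,v_j\}.
\]
\end{theorem}

\begin{proof}
Take $x^*=0$ and $R(x)=F(x)-Mx$, so that $R(x)=\OO(|x|^2)$ and $DR(x)=\OO(|x|)$. For $j\le m$ we have $0<\mu_j<1$, and $|\mu_i|<\mu_j$ for $i>j$. All small balls centered at $0$ are forward invariant, so we may shrink $B$ at each of the finitely many steps below.

Suppose that $j\le m$ and that $W_j$ has been constructed, with $F(W_j)\subset W_j$ and tangent space $V_j$ at $0$. Fix $\theta\in(\mu_j,\sqrt{\mu_j})$. The norm of $M$ on $V_j$ is $\mu_j$. After shrinking $B$, we thus have $|F(x)|\le\theta|x|$ and $|DF(x)u|\le\theta|u|$ for $x\in W_j$ and $u$ tangent to $W_j$ at $x$. Define on $W_j$
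\[
\alpha_j(x)=\lim_{k\to\infty}\mu_j^{-k}\langle F^k(x),v_j\rangle
=\langle x,v_j\rangle+\sum_{k\ge0}\mu_j^{-k-1}\langle R(F^k(x)),v_j\rangle .
\]
The $k$th term is $\OO((\theta^2/\mu_j)^k|x|^2)$, and its differential along $W_j$ is $\OO((\theta^2/\mu_j)^k|x|)$. Hence $\alpha_j$ is $C^1$ and
\begin{equation}\label{eq:koenigs}
\alpha_j\circ F=\mu_j\alpha_j,\qquad \alpha_j(x)=\langle x,v_j\rangle+\OO(|x|^2).
\end{equation}
By the implicit function theorem, after shrinking $B$ again, $W_{j+1}=\alpha_j^{-1}(0)$ is an $F$-invariant $C^1$ submanifold with tangent space $V_{j+1}$ at $0$. It reduces to $\{0\}$ if $j=d$. This proves (i).

Let $x\in W_j$. For $i\le j$, \eqref{eq:koenigs} gives $\langle F^k(x),v_i\rangle=\mu_i^k\alpha_i(x)+\OO(\theta^{2k}|x|^2)$, where $\alpha_i(x)=0$ if $i<j$. For $i>j$, formula \eqref{eq:duhamel} with $e_n=\OO(\theta^{2n}|x|^2)$ gives $\langle F^k(x),v_i\rangle=\oo(\mu_j^k)|x|$. Using also \eqref{eq:interpolation} for the flow, we obtain
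\[
\Phi_t(x)=\mu_j^t\bigl(\alpha_j(x)v_j+\oo(1)|x|\bigr)\quad\text{uniformly on }W_j.
\]
The bound and the limits in (ii) follow, as in the proof of Theorem~\ref{th:main}(ii). Finally, these expansions show that $W_j\setminus W_{j+1}$ is the set of $x\in B$ for which $\mu_j^{-t}|\Phi_t(x)|$ has a finite nonzero limit. This set is forward invariant.
\end{proof}

Near $x^*$, the same decay property characterizes the stratum denoted by $\mathcal S^H_{d-j+1}$ in \cite{BBMS}. That stratum therefore coincides locally with $W_j\setminus W_{j+1}$.

\appendix
\section{Appendix}

\subsection{Standard facts}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Nondegenerate critical points are isolated, so each compact set contains finitely many. For the method, $\gamma(\lambda_1+\lambda_d)\le2\gamma L<2$, whence $b<a$. The flow decreases $f$, so by coercivity it exists for all $t\ge0$.

We have $f(x)-f(F(x))\ge\kappa|F(x)-x|^2$, with $\kappa=1$ for the flow (by Cauchy--Schwarz) and $\kappa=1/(2\gamma)$ for the method (by Taylor's formula). Each orbit is thus bounded and its steps tend to $0$. Its cluster points are fixed by $F$, hence critical, since $f(F(y))<f(y)$ when $\nabla f(y)\ne0$. A bounded sequence with vanishing steps and finitely many cluster points converges.

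Finally, $DF$ is everywhere invertible: it is a fundamental matrix of the variational equation for the flow, and equals $I-\gamma\nabla^2f$ with $\gamma L<1$ for the method. So $\RR^d$ is covered by countably many open sets on which $F$ is a diffeomorphism, and preimages of null sets are null.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:talweg}]
Take $x^*=0$. Near $0$, the matrix $G=\nabla^2f(x)$ has simple positive eigenvalues $\lambda_j(x)$ and orthonormal eigenvectors $v_j(x)$, all $C^1$ in $x$, and $\nabla f(x)\neq0$ for $x\neq0$. A point $x\ne0$ is critical for $\frac12|\nabla f|^2$ on its level set exactly when $G\nabla f(x)$ is a multiple of $\nabla f(x)$. This means that $\nabla f(x)\in\RR v_i(x)$ for some $i$, the Lagrange multiplier being $\lambda_i(x)$.

The Hessian of the Lagrangian is then $G(G-\lambda_i(x)I)+\OO(|x|)$. On the tangent space to the level set, its first term has the eigenvalues $\lambda_j(x)(\lambda_j(x)-\lambda_i(x))$, $j\ne i$. These stay away from $0$, and they are all positive exactly when $i=1$. By the second-order optimality conditions, the talweg is therefore $\{x:\nabla f(x)\in\RR v_1(x)\}$ near $0$. The implicit function theorem, applied to $\nabla f(x)=s\,v_1(x)$ at $(x,s)=(0,0)$, parametrizes this set by a $C^1$ curve $x(s)$ with $x'(0)=v_1/\lambda_1$.
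\end{proof}

\subsection{Proofs for Remark~\ref{rem:comparison}}

\paragraph{Resonance.} Let $f(y,z)=\frac12y^2+\frac12\lambda_2z^2+y^2z$. Consider a slow trajectory converging to $0$; such trajectories exist by Theorem~\ref{th:strata}. By Lemma~\ref{lem:leading}, $y_t\sim\alpha a^t$ with $\alpha\ne0$.

For the flow with $\lambda_2=2$, we have $\frac{d}{dt}(e^{2t}z_t)=-e^{2t}y_t^2\to-\alpha^2$. Hence $|z_t/y_t|\sim|\alpha|\,te^{-t}$.

For the method, take $\lambda_2=3/2$ and $\gamma=1/2$. The hypotheses recalled in Remark~\ref{rem:comparison}(c) hold, and $a=1/2$, $\mu_2=a^2$. Here $4^{k+1}z_{k+1}-4^kz_k=-2\cdot4^ky_k^2\to-2\alpha^2$. Hence $|z_k/y_k|\sim2|\alpha|\,k2^{-k}$, which is not $\OO(2^{-k})$.

\paragraph{Large steps.} Let $f$ be quadratic with eigenvalues $4,5,7$, which are non-resonant, and let $\gamma=1/5<2/(\lambda_1+\lambda_2)$. Then $(\mu_1,\mu_2,\mu_3)=(1/5,0,-2/5)$. All orbits converge, and almost all of them align with $\RR v_3$ rather than with $\RR v_1$.

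\paragraph{The case $b=a^2\ne\mu_2$.} Here $\mu_d=-a^2$ and $|\mu_j|<a^2$ for $1<j<d$. Only the $v_d$ component of \eqref{eq:duhamel} can therefore produce the factor $k$. If $f$ is $C^4$, inserting \eqref{eq:leading} in the second-order Taylor expansion of $F$ gives $e_n=a^{2n}w+\OO((n+1)a^{3n})$ for a fixed vector $w$. The series $\sum_n(-a^2)^{-n}e_n$ then has bounded partial sums, so the $v_d$ component is $\OO(a^{2k})$. Thus \eqref{eq:leading} holds with $r(k)=a^{2k}$, and the left side of \eqref{eq:rate} is $\OO(a^k)$.

\end{document}
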